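\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Note on Tight Lower Bounds for Janggi\\ with Few or Many Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janggi (Korean Chess) on an $n\times n$ board is known to be EXPTIME-complete.
We prove unconditional lower bounds in terms of the board size and the total number $k$ of pieces, for the game without repetition rules and for positions that need not be reachable.
For large $n$ and every $k$ between an absolute constant and $n^2$, deciding the winner takes $(2+n/k)^{\Omega(k)}$ deterministic steps, and some forced mates take that many moves.
At both ends of this range exhaustive search is optimal up to a constant factor in the exponent.
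The complexity is $n^{\Theta(k)}$ for $k\le n^{1-\delta}$ with fixed $\delta>0$.
It is $2^{\Theta(n^2)}$ for unrestricted $k$, even with only cannons, elephants and the two generals.
When $n$ and the coordinates are written in binary, Janggi is EXPTIME-complete with a constant number of pieces.
\end{abstract}

\section{Introduction}

Janggi is the Korean relative of Chess and Xiangqi.
Zhang \cite{zhang} proved that Janggi and Xiangqi are EXPTIME-complete on $n\times n$ boards.
This implies a time lower bound of $2^{n^{\gamma}}$ for some $\gamma>0$, whereas exhaustive search takes time $2^{O(n^2)}$.
It gives no bound for endgames with few pieces, because the reduction fills most of the board.
Zhang's closing remarks on the two games touch on which types of pieces are needed and on whether fewer pieces would do.

We ask how far the result for Janggi can be pushed.
Positions with at most $k$ pieces can be solved by tabulating all of them, in time $(2+n^2/k)^{O(k)}$.
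We prove a lower bound of $(2+n/k)^{\Omega(k)}$ for large $n$ and $k_0\le k\le n^2$, where $k_0$ is an absolute constant.
It holds both for deterministic running time and for the length of the longest forced mate.
Here $k$ counts every piece on the board, including those that never move.
The two exponents agree up to a constant factor when $k\le n^{1-\delta}$ or $k\ge\delta n^2$, for fixed $\delta>0$; in between they differ by a factor $O(\log n)$.
We also prove that a constant number of pieces suffices for EXPTIME-completeness if $n$ and the coordinates are given in binary.

Throughout, each side has one general in an ordinary $3\times3$ palace and any number of other pieces.
A player who is not in check may pass, checkmate wins, and endless play is a draw.
We impose no repetition ban, move limit or point count.
As in \cite{zhang}, positions need not be reachable from an opening array.

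Section 2 discusses earlier work.
Section 3 develops the abstract games that we need, Section 4 builds them in Janggi and derives the bounds, and Section 5 lists what remains open.

\section{Previous Work}

In 1979, Stockmeyer and Chandra \cite{sc} proved several formula games to be EXPTIME-complete.
We follow their idea of enforcing a protocol by formulas that punish the first player to break it.
In 1981, Fraenkel and Lichtenstein \cite{fl} proved Chess to be EXPTIME-complete.
Their construction checks a clause by a precisely timed race to checkmate, and so does ours.

Other work concerns the number of pieces or the length of play.
In 1984, Adachi, Iwata and Kasai \cite{aik} proved lower bounds of the form $n^{\Omega(k)}$ for games with $k$ tokens.
In those games the board is an arbitrary structure supplied with the input, while in ours all structure must be made from the $k$ pieces.
In 2014, Shitov \cite{shitov} showed that one generalized Chess position can be exponentially many moves from another.
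Very recently, Bolan and Tsevas \cite{bt} built a counter machine from a bounded number of Chess pieces on the infinite board, and proved that the winning problem there is $\Pi^1_1$-complete.
They store a counter as the distance of a queen along a diagonal.
We also store counters as distances, but we use soldiers and compare them by races.

In 2019, Zhang \cite{zhang} proved EXPTIME-hardness of Janggi using rooks, cannons and elephants.
From that paper we take the idea of a cannon travelling over fixed elephants, and the crossover with an elephant at its centre.
In 2026, Li, Zhang and Yang \cite{lzy} proved that winning by consecutive checks in Xiangqi is NP-hard.
We know of no earlier bound for Janggi, Xiangqi or Chess that matches exhaustive search up to a constant factor in the exponent.

\section{Hardness Frameworks}

All our games are played by Red and Black and have finitely many positions.
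We write $\bar P$ for the opponent of $P$.
The \emph{length} of a game is the least number of steps in which Red can force a win, or $\infty$ if he cannot.
A game $H$ \emph{represents} a game $G$ if Red wins both or neither, and the length of $H$ is at least that of $G$.
This relation is transitive.
To establish it, we usually show that certain \emph{proper} moves of $H$ reproduce the play of $G$, and that the first player to make an improper move loses.

\subsection{Machine Games}

A \emph{machine game} is played on a fixed Turing machine with one binary tape of $S$ cells.
The control state and the scanned symbol determine a list of options.
Red picks an option, which names a symbol to write and a nonempty set of pairs consisting of a next state and a head move $\pm1$.
Black picks one of the pairs.
Red wins on reaching an accepting state.
We consider only starting configurations from which the head never leaves the tape.

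This is a normal form for alternating Turing machines.
Chandra, Kozen and Stockmeyer \cite{cks} proved that deterministic time $2^{O(s)}$ equals alternating space $O(s)$ on inputs of length $s$.
Hence every language decidable in time $2^{O(|w|)}$ has a machine such that $w$ is in the language if and only if Red wins from a configuration with $S=O(|w|)$ cells.
That configuration is computable from $w$ in polynomial time.

\subsection{Marker Games}

A \emph{marker game} has a set of \emph{states}, one of which carries a marker, and a set of Boolean \emph{bits}.
It also has lanes, rules and claims, each owned by one player.

\textbf{Lanes.}
A lane has points $0,\dots,L+1$, one soldier, and a flag at each end.
All lanes have the same length $L$.
Soldiers start in $[1,L]$ and flags start down.
In a \emph{lane move} the owner moves the soldier one step or raises a flag.
A flag can be raised only if the soldier has visited that end and is no longer on it.
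A raised flag stays raised.
(It also frees one more point beyond that end, which will not matter.)
If the soldier is at $x$ and has never left $[1,L]$, then the flag in direction $\varepsilon=\pm1$ can be raised in $c_\varepsilon-\varepsilon x$ lane moves and no fewer, where $c_{-1}=2$ and $c_{+1}=L+3$.

\textbf{Rules.}
A rule has a source state and a nonempty set of other states, its targets.
It may require one bit to have a specified value, and it may also flip that bit.
When its owner applies it, the marker goes from the source to a target chosen by the opponent.

\textbf{Claims.}
A claim belongs to a state, and may require one flag of its owner to be raised.
At a state that is the source of no rule, a claim may be \emph{slow}, which means that it must be announced first.

On his turn, a player applies any number of his rules.
He then makes a lane move, passes, announces or withdraws a slow claim of his at the current state, or wins by a claim of his at the current state whose requirements are met.
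Each rule application and each of these actions counts as a step.

The game has \emph{$m$ blocks and width $b$} if its objects are divided into blocks $1,\dots,m$ of at most $b$ objects each, and every object mentions only objects in its own block and the adjacent ones.
We also require that a claim lies in the block of its state, and that each block has equally many red and black lanes.

We give two simulations of a machine game.

\textbf{A tape made of bits.}
Block $i$ has a bit for cell $i$ and a state $(q,i)$ for each control state $q$.
Each option becomes a rule of Red, and Red has a claim at each accepting state.
On his own turn Black can only pass.
This marker game represents the machine game.

\textbf{A tape made of counters.}
We first pass to a program with counters.
An \emph{instruction} has a source control state, an optional guard $g=0$ or $g>0$ on a counter $g$, an update $c\leftarrow c+\varepsilon$ with $\varepsilon=\pm1$, and a nonempty set of target control states.
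Red picks an instruction whose guard holds, and Black picks a target.

Cut the tape into $m$ segments of $\ell$ cells.
In each segment, the cells left of the head form one stack and the remaining cells form another.
Store each stack in a counter, in binary with a leading $1$ and with the cell nearest the head as the lowest digit.
Pushing and popping are done by the usual doubling and halving loops with an auxiliary counter \cite{minsky}, and a stack is empty when its counter is $1$.
When the head leaves a segment, control passes to the program of the adjacent segment.
A step that needs no update increments and then decrements a spare counter.
We also give each segment a counter $z$ that stays $0$.
Each segment uses a bounded number of counters and instructions, independent of $\ell$, and all values lie in $[0,2^{\ell+1}]$.

We now turn each segment into a block of a marker game with $L\ge2^{\ell+1}+3$.
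A counter gets four lanes.
Soldiers $1$ and $3$ are red and soldiers $2$ and $4$ are black.
The value $y$ is stored by placing all four at $y+2$, so proper play keeps them in $[2,L-1]$.

\textbf{Assertion gadget.}
Let $x$ be the position of a soldier of $P$, let $x'$ be that of a soldier of $\bar P$, and let $h\in\{0,1\}$.
To let $P$ \emph{assert} $\varepsilon(x-x')\ge h$ at a state, we give him a rule from it to a new state with no outgoing rules.
There each player has a claim requiring the flag in direction $\varepsilon$ of his own soldier.
The claim of $P$ is slow if and only if $h=1$.

Suppose that neither soldier has left $[1,L]$.
After applying the rule, $P$ is still on turn.
He needs $c_\varepsilon-\varepsilon x+h$ turns before he can claim, and $\bar P$ needs $c_\varepsilon-\varepsilon x'$.
Neither can hinder the other.
Thus $P$ wins if the assertion is true, and loses otherwise.

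\textbf{Instruction gadget.}
Let $I$ be an instruction with update $c\leftarrow c+\varepsilon$.
Let $x_j$ be the position of soldier $j$ of $c$, and let $P_j$ be its owner.
We use states $I_1,I_2,I_3$, and one copy $I_4^q$ of a state $I_4$ for each target $q$.
The \emph{main rules} each have one target.
Black owns $I_1\to I_2$ and $I_3\to I_4^q$.
Red owns $I_2\to I_3$, and $I_4^q\to J_1$ for every instruction $J$ with source $q$.
If $q$ is accepting, Red has a claim at $I_4^q$.

At $I_j$, for each of the two soldiers $i$ of $c$ that belong to $\bar P_j$, player $P_j$ may assert
\[
\varepsilon(x_j-x_i)\ge1-d,\qquad\text{where $d=1$ if $i<j$, and $d=0$ otherwise,}\tag{$*$}
\]
and $\bar P_j$ may assert the negation $\varepsilon(x_i-x_j)\ge d$.
At $I_1$, Black may also assert that the guard fails.
If soldier $4$ of $g$ is at $x$ and soldier $3$ of $z$ is at $x'$, this assertion is $x-x'\ge1$ for the guard $g=0$, and $-(x-x')\ge0$ for the guard $g>0$.

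In proper play, $P_j$ brings the marker to $I_j$ and moves soldier $j$ in direction $\varepsilon$.
Then $\bar P_j$ applies a main rule, or claims acceptance.
Both instances of $(*)$ fail by exactly one before the step, and both hold after it.
The game starts with Red on turn, as if a dummy instruction had just been completed.

The improper moves are the following.

(1) $P_j$ asserts $(*)$ before the step.
The assertion is false, so he loses.

(2) $P_j$ ends his turn without making the step.
Soldier $j$ has not advanced and the opposing soldiers have not moved, so $\bar P_j$ wins by asserting the negation of $(*)$.

(3) After the step, $\bar P_j$ denies $(*)$ or denies a true guard.
He loses.

(4) After the step, $\bar P_j$ ends his turn at $I_j$ without winning.
He has moved at most one soldier, so one instance of $(*)$ still holds, and $P_j$ wins by asserting it.
This is why each player needs two soldiers per counter.

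(5) Red chooses an instruction whose guard fails.
Unless (1) or (2) occurs, he moves soldier $1$, and Black wins by asserting that the guard fails.

In each case at most one improper step precedes the assertion, so no soldier has left $[1,L]$.
Proper play executes the program, which proves the second part of the next statement.

\begin{proposition}\label{p:marker}
Fix a machine.
Its game on $S$ cells is represented by marker games of constant width of both of the following kinds:
(a) with $S$ blocks and no lanes;
(b) with $m$ blocks and lanes of length $L$, whenever $m\ell\ge S$ and $L\ge2^{\ell+1}+3$.
\end{proposition}

\subsection{Clause Games}

A \emph{clause game} has Boolean variables, lanes and clauses, each owned by one player.
A clause is a nonempty conjunction of literals, possibly together with the condition that one flag of its owner is raised.
On his turn a player flips one of his variables, makes a lane move, passes, or \emph{calls} one of his clauses.
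A call wins if the clause is true and loses otherwise.
Blocks and width are defined as before.
We now convert a marker game into a clause game with the same lanes.

\textbf{Variables.}
Each state or bit $u$ gets a copy $u^P$ for each player $P$.
A rule $e$ of $P$ gets the \emph{rule variables} $e^P$ and $e_w^{\bar P}$, where $w$ ranges over its targets.
Superscripts show the owner.
A slow claim gets an announcement variable, belonging to the owner of the claim.

\textbf{Proper positions.}
Here a position means an assignment together with the player on turn.
An assignment is \emph{at rest} if the two copies of every state and bit agree, exactly one state is on, all rule variables are off, and announcement variables are on only at that state.
Such an assignment is proper with either player on turn.

An applicable rule $e$ of $P$, with source $v$, target $w$ and flipped bit $u$, is carried out by flipping
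\[
e^P,\ e_w^{\bar P},\ w^P,\ w^{\bar P},\ u^P,\ u^{\bar P},\ v^P,\ v^{\bar P},\ e^P,\ e_w^{\bar P}
\]
in this order.
The flips of $u$ are omitted if the rule flips no bit.
The players alternate, $\bar P$ chooses $w$, and at the end $P$ is on turn at rest.
The intermediate positions, called \emph{stages}, are also proper.
No other position is proper.

Only the intended moves connect proper positions.
A flip from rest to rest changes an announcement.
A flip by $P$ from rest to a stage turns on a rule variable.
It cannot be a variable $e_w^P$, because a stage in which this is the only active rule variable has $P$ on turn.
So it starts an applicable rule of $P$.

From a stage, a change of rule, of chosen target or of an unrelated bit needs at least two flips.
Along one displayed sequence the assignments are distinct, and nonconsecutive ones differ in at least two variables.
Thus a pass or lane move leaves the wrong player on turn.
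The previous flip cannot be undone, since it belongs to the opponent.
Only the next flip remains.

\textbf{Clauses.}
A claim at $v$ becomes a clause saying that both copies of $v$ are on, that all variables of rules mentioning $v$ are off, and that the requirements of the claim are met.
In a proper position this is true exactly when the assignment is at rest and the claim is valid.

A \emph{window} consists of the blocks within distance $3$ of some block.
For each window, and each assignment to its variables that occurs in no proper position with $P$ on turn, we give $P$ a \emph{penalty clause} describing that assignment.
In a proper position the player on turn has no true penalty clause.

We show that he has one after the first improper move.
The \emph{centre} of a proper position is the block of its current state if it is at rest, and the block of its active rule otherwise.
A block is \emph{quiet} if the copies of each of its bits agree and all its other variables are off.
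In a proper position, blocks at distance at least $2$ from the centre are quiet, and changing both copies of their bits keeps the position proper.
Moreover, at least two state variables are on.
Let one move lead from a proper position with centre $i$ to a position $\alpha$.

Suppose that it flips a variable in a block $j$ with $|j-i|\ge4$.
Then block $j$ is not quiet, yet at most one state variable is on within distance $2$ of $j$.
This happens in no proper position, so the window around $j$ gives a true penalty clause.

Otherwise $\alpha$ is quiet outside the window around $i$, and has a state variable on within distance $1$ of $i$.
If this window gives no true penalty clause, then $\alpha$ agrees on it with a proper position $\alpha'$ having the same player on turn.
The centre of $\alpha'$ is within distance $2$ of $i$, so all blocks outside the window are at distance at least $2$ from it.
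Hence $\alpha$ and $\alpha'$ differ only in bits of such blocks, and $\alpha$ is proper.

The first improper move therefore loses.
Merging the blocks in groups of three makes every clause mention only adjacent blocks.
This gives the following statement.

\begin{proposition}\label{p:clause}
A marker game with $m$ blocks and width $b$ is represented by a clause game with the same lanes, at most $m$ blocks, and width bounded in terms of $b$.
\end{proposition}

\section{Complexity of Janggi}

We recall the moves that we use.
A \emph{cannon} moves along a rank or file by jumping over exactly one piece, which must not be a cannon.
It lands on an empty point before the next piece, or captures that next piece if it is an enemy piece other than a cannon.
An \emph{elephant} goes one step orthogonally and then two steps diagonally outward, and both intermediate points must be empty.
A \emph{soldier} goes one step forward or sideways.
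A \emph{general} goes one step along the lines of its palace.
Red plays upward.

In our positions the centre of each palace holds an immobile cannon.
Consequently the palace diagonals are never used, and the generals never face each other.

\subsection{Gadgets}

We start from a rectangle filled with cannons, which we call \emph{walls}.
Its top and bottom ranks will be the edges of the board.
In the figures, \texttt{\#} is a wall of either colour, \texttt{r} and \texttt{b} are red and black walls, \texttt{E} is an elephant, and a dot is an empty point.

\textbf{Corridors.}
A \emph{corridor} is a horizontal or vertical segment cleared of walls, and it has a colour.
Each end is closed by a \emph{stopper}: two elephants and then a wall, all of that colour.
A \emph{screen} is a fixed elephant in a corridor.
Two corridors that meet pass through each other.
Their common point is either a \emph{joint}, which is empty, or a \emph{crossover}, which holds a screen (Figure \ref{f:corridor}).
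Corridors meeting at a joint have the same colour.
A cannon placed in a corridor of its own colour is a \emph{runner}.

\begin{figure}[htbp]
\begin{verbatim}
        #######      #######      ###.###      ###.###
        rEE....      ...E...      .......      ...E...
        #######      #######      ###.###      ###.###
\end{verbatim}
\caption{A red stopper, a screen, a joint and a crossover.}\label{f:corridor}
\end{figure}

Except inside the three gadgets below, we keep these features, the gadgets, and parallel corridors at least ten points apart.
Some corridors contain a \emph{station}, where a movable elephant may stand.
We always obey the following condition.

\medskip
\noindent(C) A corridor containing a crossover or a station contains no other screen or station.
Every screen that is not at a crossover has the colour of its corridor.
\medskip

\textbf{Toggle gadget.}
Figure \ref{f:toggle} shows a toggle.
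Its owner has one elephant, on station $s=(0,0)$ or station $t=(3,2)$.
The four walls marked \texttt{+} have his colour.
Rank $0$ and file $3$ are red corridors, with a joint at $(3,0)$.
File $0$ and rank $2$ are black corridors, with a joint at $(0,2)$.

\begin{figure}[htbp]
\begin{verbatim}
                 3    +  #  .  #  +  .  #  #
                 2    .  .  .  .  .  t  .  .
                 1    #  #  .  .  .  .  #  #
                 0    .  .  s  .  .  .  .  .
                -1    #  #  .  +  #  .  #  +

                     -2 -1  0  1  2  3  4  5
\end{verbatim}
\caption{Toggle gadget.}\label{f:toggle}
\end{figure}

Five of the eight moves from $s$ are blocked by the walls at $(2,-1)$, $(-2,\pm1)$ and $(\pm1,-2)$.
Two end on the owner's walls at $(\pm2,3)$.
The last goes to $t$.
By the half-turn symmetry, the only move from $t$ goes to $s$.

Each station thus provides a \emph{gate} for each colour, which a runner can jump exactly when the elephant is there.
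The \emph{exit} of a gate is the side containing the joint, and its \emph{entry} is the other side.

\textbf{Lane gadget.}
A red lane lies on the top rank, where its red soldier can only move sideways.
Figure \ref{f:lane} shows the left end, and the right end is its mirror image.
The elephants \texttt{E} and the flag elephant \texttt{F} are red.
The piece \texttt{X} is a black elephant standing on lane point $0$.
File $3$ is a red \emph{flag corridor} with station $t$, closed at the top by the edge of the board.

\begin{figure}[htbp]
\begin{verbatim}
    0    r  E  E  F  X  .  .  .  .          0    b  *  E  G  b
   -1    #  #  #  #  #  .  .  #  #         -1    #  .  #  b  #
   -2    #  #  #  #  #  #  t  b  #         -2    #  .  #  #  #
   -3    #  #  #  #  #  #  .  #  #         -3    #  .  #  #  #

        -3 -2 -1  0  1  2  3  4  5              -3 -2 -1  0  1
\end{verbatim}
\caption{The left end of a red lane, and the finish gadget for Red.}\label{f:lane}
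\end{figure}

The only unblocked move of \texttt{X} ends on the black wall at $(4,-2)$, so \texttt{X} cannot move.
Once the soldier has captured \texttt{X} and stepped away, \texttt{F} can go to $t$.
This raises the flag.
From $t$, the upward moves leave the board and the others are blocked by walls.
Black lanes are obtained by exchanging the colours and reflecting to the bottom rank.

\textbf{Finish gadget.}
In the right half of Figure \ref{f:lane}, \texttt{G} is the black general on the middle of its back rank, and \texttt{E} is black.
File $-2$ is a red corridor ending at the edge.
The general and the elephant cannot move.
A red runner on \texttt{*} gives check, and there is no point at which to interpose.
The gadget for Black is symmetric.

\medskip
We now go through the pieces to exclude all other moves.
The following statements hold together, by induction on the play.

(1) Screens, stopper elephants and the elephants beside the generals never move.
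Whenever the first intermediate point of a move is empty, the second is a wall or is off the board.

(2) Walls never move.
A wall looking across a corridor or stopper at an elephant finds another wall directly behind it.
A wall looking along a stopper, or along the back rank of a finish gadget, finds a piece of its own colour directly behind the piece it would jump.
Pieces on the top and bottom ranks cannot be jumped vertically.
In all other cases the first piece seen, if there is one, is a cannon.

(3) Runners stay in corridors and lanes of their own colour.
Away from a joint, a runner has nothing to jump in the direction across its corridor.
In particular, rank $1$ and files $1,2$ of a toggle contain only cannons.
By (C), a runner cannot land on a station or capture an enemy screen or toggle elephant.
It cannot pass a stopper.
A runner that enters a lane may jump along it and may capture a piece \texttt{X}, but it can leave only by a flag corridor of that lane.

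(4) No runner can be captured, since enemy elephants move only to stations and enemy soldiers stay in their lanes.
Hence reaching \texttt{*} is checkmate, and no other check occurs.

\subsection{Simulating a Clause Game}

\textbf{Wires.}
A \emph{wire} is a directed path along corridors of one colour, with a joint at each bend and at least one screen on each straight piece.
A runner follows it by making one jump per screen.
Up to three wires can meet on different arms of a joint, so wires can branch and merge.
Wires of any colours can cross at a crossover.
To satisfy (C), we put a bend at both ends of each piece that contains a crossover or a gate.
Two wires can still meet at the entry of a gate, on the two arms perpendicular to it.

Each player has one or more \emph{buses}.
A bus is a long corridor which receives wires at joints and has a single screen beyond all those joints.
From every bus a route of the same number $\beta$ of jumps leads to checkmate.

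\textbf{Variables and clauses.}
A variable is a toggle of its owner, with $s$ meaning false and $t$ meaning true.
So every literal has one gate of each colour, open exactly when the literal is true.
From the exit of each such gate a wire leads to a bus.
From its entry another wire, the \emph{bypass}, also leads to a bus.

A clause $K$ of $P$ is another toggle of $P$, called its \emph{trigger}, with the elephant initially on $s$.
A red runner and a black runner wait at the entries of the gates at $t$.
There are no runners other than those at triggers, and the gates at $s$ are unused.
From its gate, the runner of $\bar P$ has a branching wire to the entries of his gates for $\neg\lambda$, for all literals $\lambda$ of $K$.

The runner of $P$ has a wire to a bus if $K$ has no flag.
Otherwise his wire leads to the \emph{foot} of the flag corridor, the end away from the lane.
This corridor crosses a bus of $P$ at a joint between the foot and the station.
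If the flag is raised, the runner reaches that joint in two jumps: over the flag elephant and back again.
If the flag is down, it has nothing to jump.

\textbf{Levels.}
We give each point available to a runner a \emph{level}.
Levels change only across screens and stations, with one exception stated below.
All runners start at the same level $D$, the receiving parts of all buses have level $\beta$, and the points \texttt{*} have level $0$.
Going forward across a screen or gate lowers the level by one, except that the first screen of a bypass leaves it unchanged.
In a toggle, the two gates of one colour have equal levels, as their exits share a joint.

The part of a flag corridor on the foot side of its station has level $\beta+2$, except for its joint with the bus, which has level $\beta$.
The rest of that corridor, and the lane, have level $\beta+1$.
By (3), no move lowers the level of a runner by more than one.
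We show in the next subsection that wires can be given the lengths that these levels require.

\textbf{The race.}
Until a trigger moves, no runner can move.
The legal moves are then exactly the flips, lane moves and passes of the clause game, together with the moves of triggers.
Suppose that $P$ is the first to move a trigger, that of $K$, so $\bar P$ moves next.

From now on, either player needs at least $D$ moves to mate.
To mate in $D$ moves he must lower the level of one runner on every move.
If the other player moves no trigger, this must be his runner at $K$.
In the strategies below, the winner moves only that runner.
It cannot be blocked, because his other runners stay at their triggers and enemy runners stay in their own corridors.

(i) Suppose that $K$ is true.
Then $P$ follows his route and mates in $D$ moves.
To be first, $\bar P$ must lower his runner on each of his $D$ moves.
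So no variable is flipped and no bypass is used, and the runner must cross a gate for some $\neg\lambda$ with $\lambda$ in $K$.
All these gates are closed, so $P$ wins.

(ii) Suppose that a literal $\lambda$ of $K$ is false.
Then $\bar P$ leaves the trigger at once and runs to the gate for $\neg\lambda$.
If it is still open, he mates in $D$ moves and is first.
Otherwise $P$ has spent a move closing it, and needs at least $D+1$ moves in all.
Now $\bar P$ takes the bypass, mates in $D+1$ moves, and is again first.

(iii) Suppose that the flag of $K$ is down.
Then $P$ cannot mate in $D$ moves, and $\bar P$ wins by running through any of the bypasses available to his runner.

Thus moving a trigger has the same outcome as calling its clause, and the position represents the clause game.

\subsection{Layout}

Let the clause game have $m$ blocks and width $b$.
All constants in this subsection depend only on $b$.

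\textbf{Tiles.}
We draw each block in a square tile, using binary trees for branching and merging.
Wires to adjacent blocks cross its left and right sides.
Red wires to a bus leave through the left half of the top side, and black ones through the left half of the bottom side.
A tile holds a bounded number of toggles and wires, and wires may cross.
So tiles of one constant size suffice, with the wire ends at prescribed places.

The wires form an acyclic network of bounded depth.
Give its gates and branching and merging points bounded positive integer heights, decreasing along every wire.
Use one height for all trigger gates and one for all literal gates.
For a large constant $M$, put the objects of height $r$ at level $\beta+Mr$, with each gate exit one level below its entry.
Every wire now needs more screens than its drawing has.
After enlarging the tiles by a constant factor, we add the missing screens on a piece whose corridor has no crossover or station.
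This realizes the required levels.

\textbf{Without lanes.}
Arrange the tiles in a snake with $O(\sqrt m)$ rows of $O(\sqrt m)$ tiles.
The top row runs from left to right, and every second row is rotated by a half turn.
Wires between consecutive rows go around one end of the gap between them; this adds a bounded number of bends.
Each gap now receives wires of one colour, and we put a bus in it.
We do the same above the first row and below the last.

The red gaps are open to the right, and the black gaps to the left.
So the red buses can feed one vertical corridor on the right, with a single screen above all of them, followed by a wire to the finish gadget at the top.
The black buses feed a corridor on the left and then the finish gadget at the bottom.
These routes need no crossovers, so they can all be given the same constant length $\beta$.
The rectangle has sides $O(\sqrt m)$.

\textbf{With lanes.}
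Arrange the tiles in one row, with a red bus above and a black bus below.
Put each red lane on the top rank above its tile, and a black lane directly opposite on the bottom rank.
Each flag corridor crosses only the bus of its own colour and ends in the tile.
The finish gadgets are at the right end.
For now all lanes have the same constant length, so the rectangle has width $O(m)$ and constant height.

\textbf{Stretching.}
Both layouts have $O(m)$ pieces, and in both we put the two generals on one file.
We cut the rectangle through the middle of each opposite pair of lanes, and insert empty files until these lanes have length $L$.
We then place the soldiers.
We also cut once horizontally, and insert empty ranks until the height is $n$.
When drawing, we leave room so that every cut is at distance at least five from all elephants, stations and runners, and from all corridors parallel to it.

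Stretching adds no pieces, and statements (1)--(4) remain true.
The surroundings of each elephant are unchanged.
A wall looking across a cut still sees a wall.
A runner in an inserted rank sees only cannons along that rank.
A runner in an inserted file sees, along that file, only cannons and soldiers on the edge ranks, and it can jump neither.
Thus a corridor needs no side walls where it crosses a cut.
This is what keeps the number of pieces independent of $L$ and $n$.

If the final width is at most $n/3$, we can place the rectangle with the generals in the central palaces and leave the remaining files empty.
We have proved the following.

\begin{proposition}\label{p:janggi}
For every $b$ there is a constant $C$ such that a clause game with $m$ blocks and width $b$ is represented by an $n\times n$ Janggi position with at most $Cm$ pieces, provided that either
(a) there are no lanes and $n\ge C\sqrt m$, or
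(b) the lanes have length $L\ge C$ and $n\ge CmL$.
In case (a) the position contains only generals, cannons and elephants.
In case (b) it also contains soldiers.
\end{proposition}

\subsection{Lower Bounds}

A position is given by $n$, the player on turn and a list of pieces, with all numbers in binary.
An algorithm is a deterministic multitape Turing machine.
Put
\[
\sigma(n,k)=k\log_2(2+n/k).
\]

\begin{proposition}\label{p:all}
For every machine there are constants $a>0$ and $k_0$ with the following property.
If $k_0\le k\le n^2$, then its game on $S\le a\,\sigma(n,k)$ cells is represented by an $n\times n$ Janggi position with at most $k$ pieces.
The position is computable in time polynomial in $k$ and $\log n$, and it has no soldiers if $k>n/4$.
\end{proposition}

\begin{proof}
We combine Propositions \ref{p:marker}, \ref{p:clause} and \ref{p:janggi}, taking $L$ to be a large constant multiple of $2^\ell$.
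For some constant $C\ge1$, the first simulation uses at most $CS$ pieces and needs $n\ge C\sqrt S$.
The second stores $m\ell$ cells with at most $Cm$ pieces and needs $n\ge Cm2^\ell$.

If $k\le n/4$, use the second with $m=\lfloor k/C\rfloor$ and $\ell=\lfloor\log_2(n/k)\rfloor$.
If $k>n/4$, use the first with $\lfloor k/C^2\rfloor$ cells; here $\sigma(n,k)\le k\log_26$.
For $k\ge C^2$, both choices fit on the board and store $\Omega(\sigma(n,k))$ cells.
The construction copies tiles from a finite list and computes coordinates, so it takes polynomial time.
\end{proof}

\begin{theorem}\label{t:main}
There are constants $c>0$ and $k_0$ such that the following hold.

(a) For every algorithm deciding whether Red has a forced win in Janggi, all sufficiently large $n$, and all $k$ with $k_0\le k\le n^2$, the algorithm takes at least $(2+n/k)^{ck}$ steps on some $n\times n$ position with at most $k$ pieces.

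(b) For all sufficiently large $n$ and the same range of $k$, there is such a position in which Red has a forced win, but cannot force it in fewer than $(2+n/k)^{ck}$ moves.

The positions contain only generals, cannons, elephants and, if $k\le n/4$, soldiers.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma(n,k)$.
We have $\sigma\ge k$.
Since $\sigma$ increases with $k$, we also have $\sigma\ge(k_0/2)\log_2n$ when $n\ge k_0^2$.

(a) Let $\Delta$ be the set of words $w$ that begin with the code of an algorithm $N$ which does not accept $w$ within $2^{|w|}$ steps.
Direct simulation decides $\Delta$ in time $2^{O(|w|)}$.
So $\Delta$ has a machine game with at most $a'|w|$ cells, for a constant $a'$.
Apply Proposition \ref{p:all} to this fixed machine.

Let $B$ be an algorithm for Janggi.
Define $N$ as follows: it reads $n$ and $k$ from its input $w$, builds the position for $w$, and runs $B$ on it.
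Let $w$ consist of the code of $N$, the numbers $n$ and $k$, and padding up to length $\lfloor a\sigma/a'\rfloor$.
The two numbers take $O(\log n)$ symbols, so they fit if $k_0$ is a large absolute constant and $n$ is large in terms of $B$.

Now $N$ accepts $w$ if and only if $w\in\Delta$.
If $N$ halted within $2^{|w|}$ steps, it would accept $w$ if and only if it did not.
Hence it takes more than $2^{|w|}$ steps.
Building the position takes time polynomial in $\sigma$, so for large $n$ the run of $B$ takes at least $2^{|w|-1}\ge2^{c\sigma}$ steps, where $c=a/(2a')$.

(b) Apply Proposition \ref{p:all} to a machine that counts through all binary numbers with $\Omega(S)$ digits and then accepts.
Its game has finite length at least $2^{\Omega(S)}$, and so does any position representing it.
Decrease $c$ and increase $k_0$ if necessary.
\end{proof}

\begin{theorem}
In Janggi, both the optimal deterministic running time and the largest distance to a forced mate are as follows.

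(a) They are $2^{\Theta(n^2)}$ on $n\times n$ positions, even with only generals, cannons and elephants.

(b) They are $n^{\Theta(k)}$ on $n\times n$ positions with at most $k$ pieces, for fixed $\delta>0$ and $k_0\le k\le n^{1-\delta}$.

Moreover, there is a constant $k_1$ such that Janggi with at most $k_1$ pieces is EXPTIME-complete when $n$ and the coordinates are written in binary.
\end{theorem}

\begin{proof}
With seven types of pieces in two colours, the number of positions with at most $k$ pieces is at most
\[
2\sum_{j\le k}\binom{n^2}{j}14^j\le2\left(\frac{14en^2}{k}\right)^k .
\]
Backward induction solves them all in time polynomial in this bound, and a fastest forced mate repeats no position.
Together with Theorem \ref{t:main} this proves (a) and (b).
It also shows that the problem is in EXPTIME.

By padding, some EXPTIME-complete language is decidable in time $2^{O(|w|)}$.
Apply Proposition \ref{p:all} to its machine, with $k$ equal to the constant $k_1$ that the proposition supplies and with a suitable $n=2^{O(|w|)}$.
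This is a polynomial-time reduction.
\end{proof}

\textbf{Remarks.}
Theorem \ref{t:main} rules out, without any complexity assumption, an algorithm with running time $f(k)\,n^{o(k)}$ for any function $f$.
It also holds when the input is a full diagram of the board.
Writing the diagram takes time $n^{O(1)}$, which is negligible in the proof once $k_0$ is large enough.

\section{Conclusion}

For Janggi without repetition rules, tabulating all positions is optimal up to a polynomial, both on crowded boards and in endgames with $k_0\le k\le n^{1-\delta}$ pieces.
In these two ranges the lower bounds cannot be improved except for the constant in the exponent.

We have not closed the gap between the two ranges.
Our lanes need the edge of the board, which has only $O(n)$ points, and we do not know whether $(2+n^2/k)^{\Omega(k)}$ steps are needed for all $k\ge k_0$.
The constants $k_0$ and $k_1$ are large, and we make no claim about the ordinary set of $32$ pieces.
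Finally, our gadgets rely on the fact that a Janggi cannon cannot move without a screen.
The corresponding bounds for Xiangqi would need a different construction.

\end{document}
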